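# Tight Communication Complexity for Local SGD with Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for local SGD rely on samples that are independent of the whole past. We determine what remains of them when the samples are only $K$-wise independent, for smooth convex losses, constant stepsizes and unrestricted dimension. Suppose that $M$ nodes make $T$ steps each.

For strongly convex losses and small enough stepsizes, the worst-case noise term grows by a factor $\Theta(\sqrt\kappa)$, where $\kappa$ is the condition number. For convex losses and $T\geqslant\mathrm{poly}(K,M)$, the best worst-case error with $R$ communication rounds is

$$\Theta\left((MT)^{-2/7}+\min\{T^{-2/7},(RT)^{-1/4}\}\right).$$

We also give examples in which every node samples i.i.d. and any $M-1$ nodes are mutually independent. With $M$ fixed and the usual stepsize of order $T^{-1/2}$, averaging only at the end gives error $O(T^{-1/2})$ on these examples, while one extra synchronization leaves error $\Omega(1)$.

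## 1 Introduction

Consider $M$ nodes that cooperate to solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_{\xi\sim\mathcal D}\,F(x;\xi).$$

In local SGD (Algorithm 1), each node takes stochastic gradient steps by itself, and the iterates are averaged from time to time.

**Algorithm 1** Local SGD

> **Input:** stepsize $\gamma>0$, common start $x_0^m=x_0$, deterministic schedule $\mathcal I\subseteq\{1,\dots,T\}$ containing $T$.
>
> For $t=0,\dots,T-1$:
> 1. Every node $m$ sets $x_{t+1}^m=x_t^m-\gamma\nabla F(x_t^m;\xi_t^m)$.
> 2. If $t+1\in\mathcal I$, every $x_{t+1}^m$ is replaced by the average over the nodes.

**Independent samples.** Let $\hat x_t$ be the average of the local iterates, and let $H$ be the largest gap in $\mathcal I\cup\{0\}$. For $L$-smooth, $\mu$-strongly convex $f$, gradient variance $\sigma^2$ and $\gamma\leqslant 1/(4L)$, Khaled, Mishchenko and Richtárik [7] proved

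$$\mathbb E\|\hat x_T-x_*\|^2\leqslant(1-\gamma\mu)^T\|x_0-x_*\|^2+\frac{\gamma\sigma^2}{\mu M}+\frac{2L\gamma^2H\sigma^2}{\mu}.\tag{1}$$

For $\mu=0$ they obtained the rate $(MT)^{-1/2}$ with $M^{3/2}T^{1/2}$ rounds.

**Limited independence.** The analysis in [7] dispenses with bounded gradients and uses only two moments of the noise. Its noise assumption is stated for one node at a time. Independence of the nodes is named once, in its Lemma 3, in order to add variances, and pairwise independence is enough for that step.

One may therefore hope to extend the results to pairwise independent samples, which for a finite sum can be generated from a seed of logarithmic length. Failing that, one may hope to cover pairwise independent nodes that each sample i.i.d.

We show that both extensions are false, and we find the bounds that hold instead. The obstacle is that an averaged iterate carries information about all the nodes, and this information can predict a node's future samples. The gradients are then no longer unbiased given the iterate, as [7] assumes.

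## 2 Contributions

With independent samples, local SGD is well understood. After [16] and [7], the upper bounds were refined in [15, 17]. Glasgow, Yuan and Ma [5] proved a matching lower bound in the convex case, and recent work treats heterogeneous data [14].

Dependent samples have been studied for shuffling [13, 18], linearly correlated noise [9] and general data orders [8, 12]. The framework of [8] needs control of noise sums conditionally on the past, which $K$-wise independence does not provide. We know of no earlier tight bounds for smooth convex losses with $K$-wise independent samples, even for SGD on one node.

| Samples | Noise term, $\mu>0$ | Rounds | Rate, $\mu=0$ | Rounds | Lower bound | Reference |
|---|---|---|---|---|---|---|
| independent | $\frac{\gamma\sigma^2}{\mu M}$ | $\kappa M$ | $(MT)^{-1/2}$ | $M^{3/2}T^{1/2}$ | ✗ | [7] |
| independent | | | $(MT)^{-1/2}$ | $M^{3/2}T^{1/2}$ | ✓ | [5] |
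| $K$-wise independent | $\frac{\sqrt\kappa\,\gamma\sigma^2}{\mu M}$ | $\sqrt\kappa M$ | $(MT)^{-2/7}$ | $M^{8/7}T^{1/7}$ | ✓ | **This work** |

Table 1: "Rounds" is the number of synchronizations needed, for large $M$, to reach the accuracy in the preceding column. For $\mu>0$ it is counted per $1/(\gamma\mu)$ steps. The last row holds under the conditions of Corollaries 1 and 2. Its counts are smaller because the attainable accuracy is worse.

Our proofs borrow several ideas. Tracking the gradient descent path on $f$ appears in [2], and shifting the iterates by partial sums of the noise appears in [9, 13]. Polynomials are a classical source of $K$-wise independence [6].

From the literature on overfitting with nonsmooth losses we take Feldman's penalty that is invisible on the sample [4], losses that read the sample from the iterate [1, 10], and Livni's method of prescribing sample-dependent trajectories before interpolating them [11]. Our additions are a smooth construction that matches the upper bound for every number of rounds, and the analysis of dependent nodes.

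### 2.1 Setting and Contributions

**Assumption 1.** Every $F(\cdot;\xi)$ is $L$-smooth and $\mu$-strongly convex, with $0\leqslant\mu\leqslant L/2$. The function $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\leqslant D$.

**Assumption 2.** Every sample $\xi_t^m$ has law $\mathcal D$. For every fixed $x$,

$$\mathbb E_{\xi\sim\mathcal D}\|\nabla F(x;\xi)-\nabla f(x)\|^2\leqslant\sigma^2.$$

Assumption 1 concerns the individual losses, whereas [7] constrains only $f$. Our upper bounds use this, and our lower bounds hold in spite of it.

The *samples are $K$-wise independent* if any $K$ of the $N=MT$ samples are mutually independent. The *nodes are $k$-wise independent* if the $kT$ samples of any $k$ nodes are mutually independent. In that case each node sees an i.i.d. stream. Note that $kT$-wise independent samples give $k$-wise independent nodes.

Our contributions are the following.

1. We prove an upper bound for pairwise independent samples (Lemma 1).
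2. We match it, for long runs with small stepsizes, by a lower bound for $K$-wise independent samples and arbitrary schedules (Theorem 1).
3. We show that communication can be harmful when any $M-1$ of the nodes are independent (Theorem 2). For fixed $M\geqslant3$ and tuned constant stepsizes, the worst-case convex rate is $\Theta(T^{-1/3})$ with full synchronization and $O(T^{-1/2})$ with a single round.

The hard problems may depend on the stepsize, the horizon and the schedule.

## 3 Convergence Theory

Throughout, $0<\gamma\leqslant1/(2L)$, $f_*=f(x_*)$ and $\bar x_T=\frac1T\sum_{t=1}^T\hat x_t$. We write $z_t$ for gradient descent on $f$ with stepsize $\gamma$ and $z_0=x_0$. Define

$$S=\min\Big\{T,\frac1{\gamma\mu}\Big\},\qquad \kappa=\gamma LS,\qquad \mathcal E(\lambda,R)=\gamma^2\sigma^2S\left(\frac{\sqrt\lambda}{M}+\min\Big\{\sqrt\lambda,\frac\lambda R\Big\}\right).$$

Thus $\kappa=L/\mu$ once $T\geqslant1/(\gamma\mu)$, and $S=T$ when $\mu=0$. We fix $C=2^{27}$. The letter $c$ denotes positive absolute constants that may change from line to line.

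**Lemma 1.** Let Assumptions 1 and 2 hold, with pairwise independent samples and $\kappa\geqslant1$. If $R>0$ and $H-1\leqslant S/R$, then for all $t\leqslant T$,

$$\frac1M\sum_{m=1}^M\mathbb E\|x_t^m-z_t\|^2\leqslant18\,\mathcal E(\kappa,R).$$

Our main result says that every term of this bound is attained.

**Theorem 1.** Let $K\geqslant2$ and $R\geqslant1$ be integers, and let $1\leqslant\lambda\leqslant\kappa$. Take any schedule with at most $R$ synchronization times in $(T-S,T)$. In each case below there is a finite-sum problem satisfying Assumptions 1 and 2, with $x_0=x_*$ and $K$-wise independent samples, for which the stated bounds hold. Its dimension and number of summands are polynomial in $MT$.

(a) If $S\geqslant CKM^2\lambda^{3/2}$, then $\mathbb E\|\hat x_T-x_*\|^2\geqslant c\,\mathcal E(\lambda,R)$. When $\mu=0$, both $x=\hat x_T$ and $x=\bar x_T$ also satisfy

$$\mathbb Ef(x)-f_*\geqslant c\min\Big\{L\,\mathcal E(\lambda,R),\ \sigma\sqrt{\mathcal E(\lambda,R)}\Big\}.$$

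(b) If $S\geqslant C(K\lambda^{3/2}/M+\lambda H)$, then $\mathbb E\|\hat x_T-x_*\|^2\geqslant c\,\gamma^2\sigma^2S\sqrt\lambda/M$.

Orthogonal noise vectors normally add in squared length. Our losses recognize the sample sequence from the iterate and turn the current error toward the noise that is about to arrive, so that the lengths themselves add. Smoothness and convexity allow about $\sqrt\kappa$ such turns before the turning dissipates the error.

**Corollary 1.** Let $\mu>0$ and $T\geqslant1/(\gamma\mu)$, and synchronize every $H$ steps. With pairwise independent samples,

$$\mathbb E\|\hat x_T-x_*\|^2\leqslant2(1-\gamma\mu)^{2T}D^2+36\left(\frac{\sqrt\kappa\,\gamma\sigma^2}{\mu M}+\min\Big\{\frac{\sqrt\kappa\,\gamma\sigma^2}{\mu},\frac{L\gamma^2H\sigma^2}{\mu}\Big\}\right).\tag{2}$$

If $\gamma\mu\leqslant1/(CKM^2\kappa^{3/2})$, the expression in parentheses is attained up to an absolute constant with $K$-wise independent samples. Its first term is attained even with $k$-wise independent nodes, provided $M\geqslant2Ck\kappa^{3/2}\gamma\mu T$ and $H\leqslant1/(2C\gamma L)$.

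*Proof.* For (2), use Lemma 1 with $R=S/H$ and $\|z_T-x_*\|\leqslant(1-\gamma\mu)^TD$. For the lower bounds, take $\lambda=\kappa$ in Theorem 1, with $R=\lceil S/H\rceil$ in (a) and $K=kT$ in (b). ∎

The factor $\sqrt\kappa$ separating (2) from (1) is due to the algorithm. The minimizer $x'$ of the average of the $N$ sampled losses satisfies $\mu\|x'-x_*\|\leqslant\|\frac1N\sum_{t,m}\nabla F(x_*;\xi_t^m)\|$. Its mean squared error is therefore at most $\sigma^2/(\mu^2N)$ under pairwise independence.

**Corollary 2.** Let $\mu=0$, $K\geqslant2$, $T\geqslant(CK)^{7/4}M^{17/4}$ and $1\leqslant R\leqslant T$. Take the worst case of $\mathbb Ef(\bar x_T)-f_*$ under Assumptions 1 and 2 with $K$-wise independent samples. Its infimum over stepsizes $\gamma\leqslant1/(2L)$ and schedules with $|\mathcal I|\leqslant R$ is

$$\Theta\left((MT)^{-2/7}+\min\{T^{-2/7},(RT)^{-1/4}\}\right).$$

The constants depend only on the positive numbers $LD^2$ and $\sigma^2/L$. The same holds for $\hat x_T$.

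*Proof.* Put $\lambda=\min\{(MT)^{2/7},\max\{T^{2/7},(RT)^{1/4}\}\}$, so that the claimed rate is $\Theta(1/\lambda)$. Let $\gamma_*=\lambda/(LT)$, which is at most $1/(2L)$. At $\gamma=\gamma_*$ we have $\kappa=\lambda$ and

$$L\,\mathcal E(\lambda,R)=\frac{\sigma^2}{L\lambda}\left(\frac{\lambda^{7/2}}{MT}+\min\Big\{\frac{\lambda^{7/2}}T,\frac{\lambda^4}{RT}\Big\}\right)\in\Big[\frac{\sigma^2}{L\lambda},\frac{2\sigma^2}{L\lambda}\Big].$$

Lemma 1 with period $H=\lceil T/R\rceil$, together with (5) below, gives the upper bound.

For the lower bound, suppose first that $\gamma\leqslant\gamma_*$. Use the noiseless function $Lx^2/(4\lambda)$ with $x_0=D$. All iterates stay at least $D/2$, so the error is at least $LD^2/(16\lambda)$.

If $\gamma>\gamma_*$, then $\lambda\leqslant\kappa$, and the condition on $T$ gives $T\geqslant CKM^2\lambda^{3/2}$. Theorem 1(a) yields error at least $c\sigma^2/(L\lambda)$. ∎

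We now turn to a much weaker form of dependence, which is invisible to any proper subset of the nodes.

**Theorem 2.** Let $\mu=0$ and $M\geqslant3$.

(a) Let $h=\lfloor T/(10M)\rfloor$. Suppose that $\gamma Lh\geqslant4$ and that the schedule contains a time in $[T-5h,T-4h]$. There is a finite-sum problem satisfying Assumptions 1 and 2, with $x_0=x_*$ and $(M-1)$-wise independent nodes, on which both $x=\hat x_T$ and $x=\bar x_T$ satisfy

$$\mathbb Ef(x)-f_*\geqslant c\min\Big\{\frac{L\gamma^2\sigma^2T}{M^5},\frac{\gamma\sigma^2\sqrt T}{M^{5/2}}\Big\}.$$

For fixed $M$, its dimension is polynomial in $T$.

(b) Let Assumptions 1 and 2 hold, with pairwise independent nodes, $H=1$ and $\gamma\leqslant1/(24L)$. Then $\mathbb E\|\hat x_t-z_t\|^2\leqslant85\gamma^2\sigma^2t$ for all $t\leqslant T$.

For comparison, take $\mathcal I=\{T\}$. Each node then runs ordinary SGD on i.i.d. samples, so the standard bound for averaged SGD (see [3]) and Jensen's inequality give

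$$\mathbb Ef(\bar x_T)-f_*\leqslant\frac{D^2}{2\gamma T}+\gamma\sigma^2.\tag{3}$$

With the stepsize $\gamma=\sqrt M/(4L\sqrt T)$ of [7], this tends to zero. With the same stepsize and $T\geqslant320^2M$, Theorem 2(a) shows that one more synchronization can leave error $c\sigma^2/(LM^4)$, however large $T$ is. The same is true of every schedule with $H\leqslant h$.

**Corollary 3.** Let $\mu=0$, and fix $M\geqslant3$, $2\leqslant k\leqslant M-1$ and $L,\sigma,D>0$. With $k$-wise independent nodes and the best stepsize $\gamma\leqslant1/(2L)$, the worst-case error of $\bar x_T$ as $T\to\infty$ is

- $O(T^{-1/2})$ for a single final round;
- $\Omega(T^{-1/3})$ for every schedule with $H\leqslant\lfloor T/(10M)\rfloor$;
- $\Theta(T^{-1/3})$ for $H=1$.

*Proof.* The first claim follows from (3). For the second, repeat the lower bound of Corollary 2 with $\lambda=T^{1/3}$, using Theorem 2(a) when $\gamma>\lambda/(LT)$. For the third, insert Theorem 2(b) into (5) with $\gamma=\lambda/(LT)$. ∎

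We do not claim that the powers of $M$ in Theorem 2(a), or the range of $K$ in Theorem 1, are optimal.

# Supplementary Material

## A Basic Facts and Notation

Put $\beta=1-\gamma\mu\in[3/4,1]$. Let $p(t)$ be the largest element of $\mathcal I\cup\{0\}$ not exceeding $t$. Then $t-p(t)\leqslant H-1$.

A convex $L$-smooth function $G$ has a cocoercive gradient:

$$\|\nabla G(x)-\nabla G(y)\|^2\leqslant L\langle\nabla G(x)-\nabla G(y),x-y\rangle.$$

If also $G\geqslant0$, then $\|\nabla G(y)\|^2\leqslant2LG(y)$. Smoothness and Young's inequality then give

$$G(x)\leqslant2G(y)+L\|x-y\|^2.\tag{4}$$

Gradient descent satisfies $f(z_T)-f_*\leqslant\frac1T\sum_{t=1}^T(f(z_t)-f_*)\leqslant D^2/(2\gamma T)$. Applying (4) to $f-f_*$ and using convexity, we get for $x\in\{\hat x_T,\bar x_T\}$

$$\mathbb Ef(x)-f_*\leqslant\frac{D^2}{\gamma T}+L\max_{t\leqslant T}\mathbb E\|\hat x_t-z_t\|^2.\tag{5}$$

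We also use the following standard properties of the Moreau envelope.

**Proposition 1.** Let $\Psi\geqslant0$ be convex and $\sigma_0$-Lipschitz, and let $\psi(x)=\min_y\{\Psi(y)+\frac\ell2\|x-y\|^2\}$. Then $\psi$ is convex, $\ell$-smooth and $\sigma_0$-Lipschitz, and $0\leqslant\psi\leqslant\Psi$. If $u\in\partial\Psi(y)$, then $\nabla\psi(y+u/\ell)=u$.

Finally, let $\|x\|_{(k)}$ be the sum of the $k$ largest absolute coordinates of $x$. This is a norm. If the supports of $u$ and $x$ share at most $k$ coordinates, then

$$|\langle u,x\rangle|\leqslant\|u\|_\infty\|x\|_{(k)}.\tag{6}$$

## B Proof of Lemma 1

*Proof.* Define

$$\delta_t^m=x_t^m-z_t,\qquad w_t^m=\nabla F(z_t;\xi_t^m)-\nabla f(z_t),$$

$$u_t^m=\nabla F(x_t^m;\xi_t^m)-\nabla F(z_t;\xi_t^m)-\mu\delta_t^m.$$

Since $z_t$ is deterministic, the $w_t^m$ are centered and pairwise independent, with second moments at most $\sigma^2$.

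Stack the vectors of the $M$ nodes and use the inner product $\frac1M\sum_m\langle\cdot,\cdot\rangle$. Cocoercivity for $F-\frac\mu2\|\cdot\|^2$ gives $\|u_t\|^2\leqslant L\langle u_t,\delta_t\rangle$. The algorithm reads

$$\delta_{t+1}=A_t(\beta\delta_t-\gamma u_t-\gamma w_t),$$

where $A_t$ is either the identity or the averaging projection.

Let $\varepsilon=\sqrt\kappa/S\leqslant1$. Define $\zeta_0=0$ and $\zeta_{t+1}=A_t(\beta(1-\varepsilon)\zeta_t-\gamma w_t)$. Then $\zeta_t^m$ is a weighted sum of the node-averaged noise before time $p(t)$ and of node $m$'s own noise from time $p(t)$ on. The weight of time $t'$ has absolute value at most $\gamma(1-\varepsilon)^{t-1-t'}$. By orthogonality,

$$\mathbb E\|\zeta_t\|^2\leqslant\gamma^2\sigma^2\Big(\frac1{\varepsilon M}+\min\Big\{\frac1\varepsilon,H-1\Big\}\Big)\leqslant\frac{\mathcal E(\kappa,R)}\kappa.\tag{7}$$

The difference $y_t=\delta_t-\zeta_t$ satisfies $y_{t+1}=A_t(\beta y_t-\gamma u_t+\beta\varepsilon\zeta_t)$. Using $\gamma L\leqslant\beta$,

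$$\begin{aligned}\|\beta y_t-\gamma u_t\|^2&=\beta^2\|y_t\|^2-2\beta\gamma\langle u_t,\delta_t\rangle+2\beta\gamma\langle u_t,\zeta_t\rangle+\gamma^2\|u_t\|^2\\&\leqslant\beta^2\|y_t\|^2-\frac{\beta\gamma}L\|u_t\|^2+2\beta\gamma\langle u_t,\zeta_t\rangle\\&\leqslant\beta^2\|y_t\|^2+\gamma L\|\zeta_t\|^2.\end{aligned}$$

Young's inequality and $S\geqslant1$ now give

$$\|y_{t+1}\|^2\leqslant(1+1/S)\beta^2\|y_t\|^2+(2\gamma L+2S\varepsilon^2)\|\zeta_t\|^2.$$

We have $\sum_{j<T}((1+1/S)\beta^2)^j\leqslant2S$. Indeed, if $S=T$ the sum is at most $(e-1)T$, and otherwise the ratio is at most $1-1/S$.

Since $y_0=0$ and $2S(2\gamma L+2S\varepsilon^2)=8\kappa$, inequality (7) yields $\mathbb E\|y_t\|^2\leqslant8\,\mathcal E(\kappa,R)$. The claim follows from $\|\delta_t\|^2\leqslant2\|y_t\|^2+2\|\zeta_t\|^2$. ∎

## C Two More Lemmas

Let $Q$ be a power of two, and let $\mathcal D$ be uniform on $\Xi=\{\pm e_1,\dots,\pm e_{Q/2}\}\subset\mathbb R^{Q/2}$. A *word* is an element of $\Xi^n$. Its *axes* are the coordinates used by its entries.

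**Lemma 2.** Let $2\leqslant K<K'\leqslant n$ and $Q\geqslant(6n^2)^{K'/(K'-K)}$. There is a random word with uniform, $K$-wise independent entries, and a set $\mathcal G$ of words containing it with probability at least $1/2$, such that:

- the entries of each word in $\mathcal G$ are orthonormal;
- distinct words in $\mathcal G$ share fewer than $K'$ axes.

*Proof.* Fix distinct points $o_1,\dots,o_n\in\mathbb F_Q$ and bijections $\pi_j:\mathbb F_Q\to\Xi$. To a polynomial $P$ of degree less than $K$ associate the word $a(P)=(\pi_j(P(o_j)))_j$. For uniformly random $P$, Lagrange interpolation shows that the entries are uniform and $K$-wise independent.

Call $P$ *bad* if two entries of $a(P)$ share an axis, or if some $a(P')$ with $P'\ne P$ has $K'$ entries on the axes of $a(P)$. Fix $P$ and choose the bijections independently and uniformly at random. The first event has probability at most $n^2/Q\leqslant1/6$.

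For the second event, fix a set $I$ of $K'$ positions and the subset $A\subseteq I$ of those at which $P'$ agrees with $P$. Then $|A|<K$, and there are at most $Q^{K-|A|}$ such polynomials $P'$. Given $a(P)$, the entries of $a(P')$ in $I\setminus A$ are independent. Each lies on the axes of $a(P)$ with probability at most $(2n-1)/(Q-1)\leqslant2n/Q$. The second event therefore has probability at most

$$\binom n{K'}\sum_{j<K}\binom{K'}jQ^{K-j}\Big(\frac{2n}Q\Big)^{K'-j}\leqslant n^{K'}(2n+1)^{K'}Q^{K-K'}\leqslant2^{-K'}\leqslant\frac14.$$

Hence some choice of bijections makes at most half of the polynomials bad. Let $\mathcal G$ consist of the words of the others. ∎

We always take the smallest admissible $Q$, and $n=N+N'$ for some $N'\geqslant1$. The first $N$ entries of a word $a$ are the samples, labeled $a_t^m$. The other $N'$ entries are *spare*. Let $v^a$ be their sum divided by $\sqrt{N'}$. For $a\in\mathcal G$, this is a unit vector orthogonal to all the samples in $a$.

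Put $\sigma_0=\sigma/3$ and $\ell=L/4$. A *plan* assigns to each $a\in\mathcal G$ vectors $u_t^m(a)$, called *forces*, supported on the axes of $a$. The planned iterates $x_t^m(a)$ come from running Algorithm 1 from $0$ with the local step

$$x\mapsto\beta x-\gamma u_t^m(a)+\gamma\sigma_0a_t^m.$$

Set $y_t^m(a)=x_t^m(a)-u_t^m(a)/\ell$. By linearity, $x_t^m(a)$ is the sum of a part due to the forces and the *noise part*

$$\nu_t^m(a)=\gamma\sigma_0\Big(\sum_{t'<p(t)}\frac{\beta^{t-1-t'}}M\sum_{j=1}^Ma_{t'}^j+\sum_{p(t)\leqslant t'<t}\beta^{t-1-t'}a_{t'}^m\Big).\tag{8}$$

**Lemma 3.** Let $r>0$. Suppose that for all distinct $a,a'\in\mathcal G$, all $t,t'<T$ and all nodes $m,m'$:

- (P1) $\|u_t^m(a)\|\leqslant\sigma_0$;
- (P2) $\langle u_t^m(a),y_t^m(a)\rangle\geqslant\max\{0,\langle u_t^m(a),y_{t'}^{m'}(a')\rangle\}$;
- (P3) $\langle v^a,x_{t'}^{m'}(a')\rangle\leqslant r$.

Then there are losses satisfying Assumptions 1 and 2, with $x_0=x_*=0$, on which Algorithm 1 follows the plan for every word in $\mathcal G$. Moreover,

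$$f(x)-f_*\geqslant\tfrac1{64}\min\{Lr^2,\sigma r\}\quad\text{whenever }\langle v^a,x\rangle\geqslant2r\text{ for some }a\in\mathcal G.\tag{9}$$

*Proof.* For $\xi\in\Xi$ define, with $a$ ranging over $\mathcal G$,

$$\Psi_\xi(y)=\max\Big(\{0\}\cup\big\{\langle u_t^m(a),y-y_t^m(a)\rangle:\ a_t^m=\xi\big\}\Big),$$

$$\Phi_\xi(y)=\sigma_0\max\Big(\{0\}\cup\big\{\langle v^a,y\rangle-r:\ \xi\text{ is not an entry of }a\big\}\Big).$$

Both functions are convex, nonnegative and $\sigma_0$-Lipschitz, and both vanish at $0$. Let $\psi_\xi$ and $\varphi_\xi$ be their envelopes from Proposition 1, and put

$$F(x;\xi)=\frac\mu2\|x\|^2-\sigma_0\langle\xi,x\rangle+\psi_\xi(x)+\varphi_\xi(x).$$

This loss is $\mu$-strongly convex and $(\mu+2\ell)$-smooth, and $\mu+2\ell\leqslant L$. Also $\|\nabla F(x;\xi)-\mu x\|\leqslant\sigma$, which gives Assumption 2. Since $\mathbb E\xi=0$, we have $f\geqslant0=f(0)$.

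Let $a\in\mathcal G$ and $\xi=a_t^m$. The entries of $a$ are distinct, so $a$ contributes exactly one affine piece to $\Psi_\xi$. At $y_t^m(a)$ this piece is zero, and all other pieces are nonpositive by (P2). Thus $u_t^m(a)\in\partial\Psi_\xi(y_t^m(a))$, and so $\nabla\psi_\xi(x_t^m(a))=u_t^m(a)$.

The word $a$ contributes nothing to $\Phi_\xi$, so (P3) gives $\Phi_\xi(x_t^m(a))=0$. Hence $x_t^m(a)$ minimizes $\varphi_\xi$, and the gradient of $\varphi_\xi$ vanishes there. By induction on $t$, the algorithm follows the plan.

Finally, let $\langle v^a,x\rangle\geqslant2r$, and let $\xi$ not be an entry of $a$. Every $y$ has either $\|y-x\|\geqslant r/2$ or $\Phi_\xi(y)\geqslant\sigma_0r/2$. So $\varphi_\xi(x)\geqslant\min\{\ell r^2/8,\sigma_0r/2\}$. Such $\xi$ have probability $1-n/Q\geqslant1/2$, which proves (9). ∎

## D Proof of Theorem 1

*Proof.* Apply Lemma 2 with $N'=N$ and $K'=2K$. Either hypothesis of the theorem gives $K\leqslant N$, and we have $Q=O(N^4)$.

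We describe two plans at once. The *joint plan* amplifies the pooled noise of all nodes, and for it we put $B=M$. The *local plan* amplifies each node's own noise between synchronizations, and for it we put $B=1$. Both use an integer $J\geqslant\sqrt\lambda$, with $J\geqslant R$ in the local plan. Assume for now that

$$S\geqslant2^{24}J^2\Big(\frac{K\sqrt\lambda}B+\min\{K,H\}\Big).\tag{10}$$

**Windows.** Set

$$\tau=\Big\lfloor\frac S{16J}\Big\rfloor,\quad\varepsilon=\frac1{32S},\quad\theta=\varepsilon\sqrt\lambda,\quad\alpha=\tau\theta,\quad\omega=(1-\varepsilon)e^{\mathrm i\theta},\quad s=\gamma\sigma_0\sqrt{\frac\tau B}.$$

Then $\tau\geqslant S/(32J)$, and

$$2^{-10}\sqrt\lambda\leqslant J\alpha\leqslant2^{-9}\sqrt\lambda,\qquad\alpha\leqslant2^{-9}.\tag{11}$$

Starting at time $\lceil T-S\rceil$, lay out $2J$ consecutive intervals of $3\tau$ steps. They end by time $T-S/2$. Select $J$ of them as *windows*. In the local plan, select intervals with no synchronization time in their interior, which is possible because $J\geqslant R$.

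**Forces.** Fix $a\in\mathcal G$, a window and a node $m$. Let $q$ be the normalized sum of the $B\tau$ samples drawn in the middle third of the window. These are the samples of all nodes in the joint plan, and of node $m$ in the local plan.

Identify the plane spanned by $v^a$ and $q$ with $\mathbb C$, so that $v^a=1$ and $q=\mathrm i$. Let $Z$ be the projection of $x_t^m(a)$ onto this plane. The force $u=u_t^m(a)$ and its effect are as follows.

| Part of the window | $\gamma u$ | $Z$ after the local step |
|---|---|---|
| first third | $\beta(1-\omega)Z$ | $\beta\omega Z$ |
| middle third | $0$ | $\beta Z+\mathrm is/\tau$ |
| last third | $\beta(1-\bar\omega)Z$ | $\beta\bar\omega Z$ |

The last column uses the orthonormality of the entries of $a$. Outside the windows the force is zero.

At the start of a window $Z$ is real, because the axes of $q$ have not yet been used. By induction, all nodes have the same value of $Z$ within a window, and the same value of $\langle v^a,x_t^m(a)\rangle$ at all times. Averaging therefore never changes the latter. It does not change $Z$ inside a window either: in the joint plan the nodes share the plane, and in the local plan no averaging occurs there.

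**Growth.** Any product of at most $S$ factors from $\{\beta,\beta|\omega|\}$ lies in $[1/8,1]$, since $\beta^S\geqslant1/4$ and $(1-\varepsilon)^S\geqslant1/2$.

The real value present at the start of a window is rotated by $\alpha$ and then back. Each of the $\tau$ increments $\mathrm is/\tau$ is rotated only by $-\alpha$. Apart from damping, it thus acquires real part $(s/\tau)\sin\alpha$, and $\alpha/2\leqslant\sin\alpha\leqslant\alpha$. At any time $t\leqslant T$ outside the windows, after $j$ of them are complete, we therefore have

$$\frac{js\alpha}{16}\leqslant\langle v^a,x_t^m(a)\rangle\leqslant js\alpha.$$

Inside window $j+1$, the number $Z$ is a sum of two terms in the closed first quadrant. The inherited term has modulus in $[js\alpha/16,js\alpha]$. The new term has modulus at most $s$. It vanishes in the first third and has modulus at least $s/8$ in the last third. Consequently

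$$|Z|\leqslant2s\sqrt\lambda,\qquad\text{and}\qquad|Z|\geqslant s\alpha/16\ \text{ whenever }u\ne0.\tag{12}$$

Put $r=Js\alpha/64\geqslant2^{-16}s\sqrt\lambda$. We have shown that $\langle v^a,\hat x_t\rangle$ is always nonnegative, and is at least $4r$ for $T-S/2\leqslant t\leqslant T$. If $\mu=0$, then $S=T$, and so $\langle v^a,\bar x_T\rangle\geqslant2r$. Moreover,

$$r^2\geqslant c\,\frac{\gamma^2\sigma^2S\lambda}{JB}.\tag{13}$$

**Condition (P1).** Since $|1-\omega|\leqslant\varepsilon+\theta\leqslant2\theta$,

$$\gamma\|u\|\leqslant2\beta\theta|Z|.\tag{14}$$

With (12) this gives $\|u\|\leqslant\sigma_0\lambda/\sqrt{SJB}$. By (10), $SJB\geqslant J^3\sqrt\lambda\geqslant\lambda^2$, so $\|u\|\leqslant\sigma_0$.

**Conditions (P2) and (P3).** Write $x,y$ for $x_t^m(a),y_t^m(a)$. Condition (P2) is trivial when $u=0$. Otherwise,

$$\gamma\langle u,x\rangle=\beta\,\mathrm{Re}(1-\omega)|Z|^2\geqslant\beta\varepsilon|Z|^2,$$

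and (14) gives $\langle u,x\rangle\geqslant\|u\||Z|/(2\sqrt\lambda)$. Since $\gamma\ell\geqslant\lambda/(4S)$, it also gives $\|u\|/\ell\leqslant|Z|/(4\sqrt\lambda)$. By (11) and (12),

$$\langle u,y\rangle\geqslant\frac{\|u\||Z|}{4\sqrt\lambda}\geqslant2^{-16}\,\frac{\|u\|s}J.\tag{15}$$

To compare different words, we bound the coordinates of the planned iterates at an arbitrary time.

- On a spare axis, $x$ has absolute value at most $2s\sqrt\lambda/\sqrt N\leqslant2s\sqrt\lambda/\sqrt{B\tau}$.
- On a sample axis, forces act during at most one window. Damping and averaging cannot increase the largest absolute contribution over the nodes. By (12) and (14), the forces contribute at most $2\tau\cdot2\theta\cdot2s\sqrt\lambda/\sqrt{B\tau}\leqslant s\sqrt\lambda/\sqrt{B\tau}$.
- We have $\|u\|_\infty\leqslant\|u\|/\sqrt{B\tau}$, and therefore $\|u/\ell\|_\infty\leqslant s/\sqrt{B\tau}$.

Since $s/\sqrt{B\tau}=\gamma\sigma_0/B$, both $x$ and $y$ differ from the noise part by at most $3\gamma\sigma_0\sqrt\lambda/B$ in every coordinate. By (8), $\|\nu_t^m(a)\|_{(2K)}\leqslant\gamma\sigma_0(2K/M+\min\{2K,H\})$. Together with (10), this gives for every word, time and node

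$$\max\{\|x\|_{(2K)},\|y\|_{(2K)}\}\leqslant8\gamma\sigma_0\Big(\frac{K\sqrt\lambda}B+\min\{K,H\}\Big)\leqslant2^{-21}\frac{\gamma\sigma_0S}{J^2}\leqslant2^{-16}\frac{s\sqrt{B\tau}}J.$$

Now let $x',y'$ belong to a word $a'\ne a$. By Lemma 2 and (6),

$$\langle u,y'\rangle\leqslant2^{-16}\frac{\|u\|s}J,\qquad\langle v^a,x'\rangle\leqslant2^{-16}\frac sJ\leqslant r.$$

In view of (15), these are (P2) and (P3).

**Conclusion.** Lemma 3 applies, and the random word lies in $\mathcal G$ with probability at least $1/2$. Hence $\mathbb E\|\hat x_T-x_*\|^2\geqslant r^2$. If $\mu=0$, both outputs have expected error at least $\min\{Lr^2,\sigma r\}/128$. It remains to choose the plan.

For (b), use the joint plan with $J=\lceil\sqrt\lambda\rceil$. The hypothesis implies (10), and (13) is the required bound.

For (a), use the same plan when $R\geqslant M\sqrt\lambda$, since the first term of $\mathcal E(\lambda,R)$ is then at least the second. When $R<M\sqrt\lambda$, the second term is at least the first, and we use the local plan with $J=\max\{R,\lceil\sqrt\lambda\rceil\}$. In both cases $J\leqslant2M\sqrt\lambda$, so the hypothesis implies (10). In both cases (13) gives $r^2\geqslant c\,\mathcal E(\lambda,R)$. ∎

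## E Proof of Theorem 2

*Proof of (a).* The hypothesis gives $h\geqslant1$, so $T/(20M)\leqslant h\leqslant T/(10M)$. Apply Lemma 2 with

$$K=(M-1)T,\qquad K'=K+Mh\leqslant N,\qquad N'=64(20M)^4N.$$

The nodes are then $(M-1)$-wise independent. Since $K'/(K'-K)\leqslant20M$, the dimension is polynomial in $T$ for fixed $M$.

For $a\in\mathcal G$ put $W^a=\sum_{t,m}a_t^m-\sqrt N\,v^a$. Then $\|W^a\|^2=2N$ and $\|W^a\|_\infty\leqslant1$. Let all nodes use the force $\sigma_0W^a/(2N)$ at times $t\geqslant T-h$, and zero force before. Condition (P1) holds. With $g=\gamma\sigma_0$, the planned iterates are

$$x_t^m(a)=\nu_t^m(a)-\frac{g\,(t-T+h)_+}{2N}W^a.\tag{16}$$

By (8), $\langle W^a,\nu_t^m(a)\rangle=gt$. Since $1/(\gamma\ell)\leqslant h$, for $t\geqslant T-h$ we get

$$\langle W^a,y_t^m(a)\rangle=g\Big(T-h-\frac1{\gamma\ell}\Big)\geqslant g(T-2h).\tag{17}$$

Next we show that $\|\nu_t^m(a)\|_{(K')}\leqslant g(T-4h)$ at all times. For $t\leqslant T-4h$ this follows from $\|\nu_t^m(a)\|_1=gt$. For later $t$, the assumption on the schedule gives $t-p(t)\leqslant5h$. By (8),

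$$\|\nu_t^m(a)\|_{(K')}\leqslant g\Big(\frac{K'}M+5h\Big)=g\Big(T-\frac TM+6h\Big)\leqslant g(T-4h).$$

Both $x_t^m(a)$ and $y_t^m(a)$ differ from $\nu_t^m(a)$ by at most $gh/N$ in every coordinate. Their $\|\cdot\|_{(K')}$ norms are thus at most $g(T-3h)$.

By (6), if $x',y'$ belong to a word $a'\ne a$, then $\langle W^a,y'\rangle\leqslant g(T-3h)$. Together with (17), this proves (P2). Similarly,

$$\langle v^a,x'\rangle\leqslant\frac{gT}{\sqrt{N'}}\leqslant r,\qquad\text{where }r=\frac{gh^2}{8T\sqrt N},$$

which proves (P3).

By (16), $\langle v^a,\hat x_t\rangle=g(t-T+h)_+/(2\sqrt N)$. Hence both $\hat x_T$ and $\bar x_T$ have inner product at least $2r$ with $v^a$. Since $r\geqslant c\gamma\sigma\sqrt T/M^{5/2}$ and $\mathcal G$ has probability at least $1/2$, Lemma 3 gives the claim. ∎

*Proof of (b).* It suffices to treat the final time $T$, since the argument applies to any horizon. Let $\delta_t=\hat x_t-z_t$. Define $u_t^m,w_t^m$ as in Appendix B, and let $\bar u_t,\bar w_t$ be their averages over the nodes. All second moments are finite, by smoothness and induction on $t$. Put

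$$d_t=\mathbb E\langle\bar u_t,\delta_t\rangle\geqslant0,\qquad\Delta=\mathbb E\|\delta_T\|^2+\gamma\sum_{t<T}d_t,\qquad V=\gamma^2\sigma^2T.$$

We measure how much $\delta_t$ anticipates the next sample of node $m$ by

$$\eta_t^m=\mathbb E[\delta_t\mid\xi_0^m,\dots,\xi_t^m]-\mathbb E[\delta_t\mid\xi_0^m,\dots,\xi_{t-1}^m],\qquad\Gamma=\frac1M\sum_{t<T}\sum_m\mathbb E\|\eta_t^m\|^2.$$

We will bound each of $\Delta$ and $\Gamma$ in terms of the other.

Each stream is i.i.d., so $\mathbb E\langle\delta_t,w_t^m\rangle=\mathbb E\langle\eta_t^m,w_t^m\rangle$. Cocoercivity gives $\mathbb E\|\bar u_t\|^2\leqslant Ld_t$. Expanding $\delta_{t+1}=\delta_t-\gamma(\bar u_t+\bar w_t)$, we obtain

$$\mathbb E\|\delta_{t+1}\|^2\leqslant\mathbb E\|\delta_t\|^2-\gamma d_t-2\gamma\,\mathbb E\langle\delta_t,\bar w_t\rangle+2\gamma^2\sigma^2.$$

Summing over $t$ and applying the Cauchy–Schwarz inequality,

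$$\Delta\leqslant2V+2\sqrt{V\Gamma}\leqslant42V+\Gamma/40.\tag{18}$$

Now fix $m$. Write $b_t=\mathbb E[\delta_t\mid\xi_0^m,\dots,\xi_{t-1}^m]$ and $b_t^+=b_t+\eta_t^m$. Conditioning the recursion on $\xi_0^m,\dots,\xi_t^m$, squaring and dropping a nonnegative term gives

$$\mathbb E\|b_{t+1}\|^2\geqslant\mathbb E\|b_t\|^2+\mathbb E\|\eta_t^m\|^2-2\gamma\,\mathbb E\langle b_t^+,\bar u_t+\bar w_t\rangle.\tag{19}$$

For $j\ne m$, the sample $\xi_t^j$ is independent of $b_t^+$. Therefore

$$2\gamma\,\mathbb E\langle b_t^+,\bar w_t\rangle=\frac{2\gamma}M\mathbb E\langle\eta_t^m,w_t^m\rangle\leqslant\tfrac14\mathbb E\|\eta_t^m\|^2+4\gamma^2\sigma^2.\tag{20}$$

To handle $\bar u_t$, let

$$G_j(y)=F(z_t+y;\xi_t^j)-F(z_t;\xi_t^j)-\langle\nabla F(z_t;\xi_t^j),y\rangle.$$

This function is nonnegative, convex and $L$-smooth, with $G_j(0)=0$ and $\nabla G_j(\delta_t)=u_t^j$. Convexity gives

$$\langle u_t^j,b_t^+\rangle\leqslant\langle u_t^j,\delta_t\rangle+G_j(b_t^+).$$

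By the conditional Jensen inequality, $\mathbb EG_m(b_t^+)\leqslant\mathbb EG_m(\delta_t)\leqslant\mathbb E\langle u_t^m,\delta_t\rangle$. For every $j$, the vector $b_t$ is independent of $\xi_t^j$, so $\mathbb EG_j(b_t)=\mathbb EG_m(b_t)$. Two applications of (4) give

$$\mathbb EG_j(b_t^+)\leqslant2\,\mathbb EG_m(b_t)+L\,\mathbb E\|\eta_t^m\|^2\leqslant4\,\mathbb E\langle u_t^m,\delta_t\rangle+3L\,\mathbb E\|\eta_t^m\|^2.$$

Averaging over $j$ and using $6\gamma L\leqslant1/4$,

$$2\gamma\,\mathbb E\langle b_t^+,\bar u_t\rangle\leqslant2\gamma d_t+8\gamma\,\mathbb E\langle u_t^m,\delta_t\rangle+\tfrac14\mathbb E\|\eta_t^m\|^2.\tag{21}$$

Insert (20) and (21) into (19), sum over $t$ and average over $m$. Since $\mathbb E\|b_T\|^2\leqslant\mathbb E\|\delta_T\|^2$, we obtain $\Gamma/2\leqslant10\Delta+4V$. Then (18) gives $\Delta\leqslant42V+\Delta/2+V/5$, and hence $\Delta\leqslant85V$. ∎
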